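# Hiding Internal Signals in Bounded Networks of Linear Contracts: Approximate Elimination and Its Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contracts given by finitely many time-invariant linear inequalities are not closed under composition, because hiding internal signals can create constraints of unbounded memory. We ask when the composite guarantee can still be replaced by one such guarantee, with error at most $\varepsilon$ at all times. We consider networks with bounded signals under a fixed linear assumption on the environment. If the external behaviour is approximately controllable, we prove that memory $O(1/\varepsilon)$ suffices. If the network is also extendable, $2^{O(1/\varepsilon)}$ inequalities suffice. An example with six inequalities shows that both orders are optimal. When the external behaviour has an interior point and each of its trajectories has a past, controllability is also necessary: either memory $O(1/\varepsilon)$ is enough, or the error stays above a positive constant for every memory. A rank test on the unit circle decides whether all noisy outputs of a network admit such approximations. For one prescribed output, the existence of an exact description and the existence of arbitrarily accurate ones are both undecidable.

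**Keywords:** contracts, composition, elimination, behavioural inequalities, controllability, undecidability

## 1 Introduction

Hierarchical design treats a finished subsystem as a single component of the next level. This requires a contract for the subsystem that mentions only its external signals. Ideally, the contract is written once, in the same language as the contracts of the parts, and it implies nearly everything that the parts imply together. This paper studies when such a contract exists, and how large it must be, for specifications given by linear time-invariant (LTI) inequalities.

### 1.1 Background

Composition is a basic operation of contract theory [Benveniste et al. (2018)]. For discrete-time control systems, Sharf et al. (2021a,b) developed linear programming (LP) tests for contracts given by inequalities on a sliding window. Sharf et al. (2022) defined their composition over networks without algebraic loops, hiding the internal signals. Under an extendability hypothesis, they gave LPs that check whether the composition refines a *given* LTI contract. They also advocate hierarchical use of the method, but do not ask whether any LTI contract can stand in for the composition.

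For linear *equations*, the elimination theorem of behavioural systems theory removes internal signals exactly [Willems (1991)], and it has been applied to contracts by Shali et al. (2021). For *static* inequalities, polyhedral projection does the same, and variable elimination underlies the contract tool of Incer et al. (2023). Difference inequalities and their elimination problem go back to ten Dam (1997); see the account in Borisevich (2026), which refutes a Farkas-type conjecture from that line of work. The failure of exact elimination is not new, as it is already visible in the token-bucket constraints of Cruz (1991).

The natural substitute for exact elimination keeps all constraints up to a given memory. This is the strongest $l$-complete approximation of Moor and Raisch (1999) and Schmuck and Raisch (2014), used mainly for finite signal alphabets. We know of no earlier criterion or rate for its convergence, uniformly in time, for projections of linear inequalities.

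### 1.2 Contributions

Throughout, the signals of the network are bounded and the assumption on the environment is fixed. An *$\varepsilon$-summary* is an LTI guarantee that admits every external trajectory of the network, and admits only signals within $\varepsilon$ of such a trajectory in the supremum norm. Its *depth* is its memory and its *size* is its number of inequalities.

Our main result is an approximate elimination theorem (Theorem 5.2). Approximate controllability of the external behaviour yields $\varepsilon$-summaries of depth $O(1/\varepsilon)$. For external behaviours that are stationary and have an interior point, the existence of arbitrarily accurate summaries implies controllability in turn, so no slower rate of convergence occurs. The proof reduces every controllable case to a network that passes a rank test on the unit circle. The same test characterises the networks all of whose noisy outputs can be summarised (Theorem 4.2).

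For extendable networks, these summaries have size $2^{O(1/\varepsilon)}$. Both orders are optimal, and the lower bound on size holds at every depth (Theorem 6.1). Finally, no algorithm decides whether a given output has an exact summary, or whether it has arbitrarily accurate ones (Theorem 6.2).

Sections 2 and 3 give the background and state the problems. Section 4 treats networks that pass the rank test, and Section 5 treats general networks. Section 6 proves the lower bounds, and Section 7 applies the results to a platoon.

**Notation.** Signals are defined on $\mathbb N=\{0,1,\dots\}$, and $z(k:\ell)$ stacks $z(k),\dots,z(\ell)$. We write $|\cdot|$ for the maximum norm, $\|z\|=\sup_k|z(k)|$, and $\mathcal B=\{z:\|z\|\le1\}$. The shift is $(\sigma z)(k)=z(k+1)$. A polynomial matrix $P(\xi)$ acts on signals as $P(\sigma)$. We let $\|P\|$ be the largest sum of absolute coefficients in a row, so that $\|P(\sigma)z\|\le\|P\|\|z\|$. Inequalities between signals hold entrywise and at all times. Limits of signals are pointwise, so closed bounded sets of signals are compact and metrisable.

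## 2 Background

### 2.1 Contracts and Networks

**Definition 2.1.** An *LTI set* is a set $\{z:A(\sigma)z\le b\}$, where $A$ is a real polynomial matrix and $b$ is a vector. The *depth* of this description is $\deg A$, and its *size* is the number of rows. An equation counts as two inequalities.

An LTI contract is a pair of LTI sets of input-output signals, called the assumptions and the guarantees. Consider interconnected components with LTI contracts $\mathcal C_i=(\mathcal D_i,\Omega_i)$. Let $z$ stack the external input and all component outputs, and let $w=Cz$ consist of the external input and the exported outputs. The composition $\bigotimes_i\mathcal C_i=(\mathcal D_\otimes,\Omega_\otimes)$ of Sharf et al. (2022) has $w\in\Omega_\otimes$ exactly when $w=Cz$ for some $z$ meeting every $\Omega_i$.

Fix an LTI assumption $\mathcal D$ on $w$, and put
$$
Z=\{z: z\text{ meets every }\Omega_i,\ Cz\in\mathcal D\},\qquad X=CZ=\Omega_\otimes\cap\mathcal D .
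$$
Then $Z$ is an LTI set. The vertical contract $\bigotimes_i\mathcal C_i\preccurlyeq(\mathcal D,\Omega)$ says that $\mathcal D\subseteq\mathcal D_\otimes$ and $X\subseteq\Omega$.

Conversely, any LTI set $Z$ and matrix $C$ describe a cascade, consisting of a source with guarantee $Z$ and a static component with output $Cz$. We therefore call any such pair $(Z,C)$ a *network*, and $X=CZ$ its *external behaviour*.

**Assumption 2.1.** The set $Z$ is non-empty and $\sup_{z\in Z}\|z\|<\infty$.

This assumption holds throughout. Thus $Z$ and $X$ are compact and convex, and $\sigma$ maps each into itself.

**Definition 2.2.** The network is *extendable* if the following holds for all large $m$. Every $z(0:m)$ that satisfies the inequalities of $Z$ involving only the times $0,\dots,m$ is the beginning of a signal in $Z$.

We assume extendability only where we say so.

### 2.2 Convexity and Polynomial Matrices

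**Lemma 2.1.** *Let $Y$ be a non-empty, closed, bounded, convex set of signals with $\sigma Y\subseteq Y$. If $w+\eta\mathcal B\subseteq Y$ with $\eta\ge0$, then $\bar w+\eta\mathcal B\subseteq Y$ for some constant signal $\bar w$.*

*Proof.* Let $w_T=T^{-1}\sum_{k<T}\sigma^kw$. Since $\sigma\mathcal B=\mathcal B$, we have $w_T+\eta\mathcal B\subseteq Y$. Also $\|\sigma w_T-w_T\|\le2\|w\|/T$. Any limit point of $(w_T)$ is as required. ∎

We use two classical facts. *Stiemke's lemma* states that if $Gx\le0$ implies $Gx=0$, then $p^\top G=0$ for some vector $p$ with positive entries [Schrijver (1986)]. The *Smith form* of a real polynomial matrix $R$ is
$$
URM=\begin{bmatrix}\Delta&0\\0&0\end{bmatrix},\tag{1}
$$
where $U$ and $M$ are real polynomial matrices with polynomial inverses, and $\Delta$ is diagonal with non-zero entries $\Delta_i$ [Kailath (1980)].

## 3 Problem Formulation

### 3.1 Summaries

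**Definition 3.1.** An *$\varepsilon$-summary* of $X$ is an LTI set $\Omega$ with
$$
X\subseteq\Omega\subseteq X+\varepsilon\mathcal B .
$$
It is *exact* if $\varepsilon=0$. We call $X$ *summarisable* if it has an $\varepsilon$-summary for every $\varepsilon>0$.

The supremum norm is the appropriate measure of error when a summary is written before its uses are known. Indeed, an $\varepsilon$-summary is one that implies, up to $\varepsilon$, every LTI guarantee of the network, of any depth.

**Proposition 3.1.** *An LTI set $\Omega\supseteq X$ is an $\varepsilon$-summary if and only if, whenever a scalar inequality $f(\sigma)w\le b$ holds on $X$, the inequality $f(\sigma)w\le b+\varepsilon\|f\|$ holds on $\Omega$.*

*Proof.* Necessity is immediate. For sufficiency, suppose $w\in\Omega$ lies outside the compact convex set $X+\varepsilon\mathcal B$. Then some $w(0:\ell)$ is not the beginning of a signal in that set. Separation gives a polynomial row $f$ with $(f(\sigma)w)(0)>b+\varepsilon\|f\|$, where $b=\max_{x\in X}(f(\sigma)x)(0)$. Since $\sigma X\subseteq X$, the inequality $f(\sigma)x\le b$ holds on $X$ at all times. ∎

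Define the window sets and the strongest $m$-complete approximations by
$$
K_m=\{w(0:m):w\in X\},\qquad X_m=\{w:w(k:k+m)\in K_m\text{ for all }k\}.
$$

**Lemma 3.1.** *We have $X\subseteq X_m$, and every LTI set of depth at most $m$ that contains $X$ also contains $X_m$. If the network is extendable, then for large $m$ the set $X_m$ is an LTI set of depth at most $m$ and size $2^{O(m)}$.*

*Proof.* The first claim follows from $\sigma X\subseteq X$. The second holds because an inequality of depth at most $m$ reads a single window.

For the third, let $Z$ have size $J$. By extendability, $K_m$ is a linear image of a polytope given by at most $J(m+1)$ inequalities. Distinct facets of $K_m$ have distinct faces as preimages, so there are at most $2^{J(m+1)}$ of them. Another $O(m)$ inequalities describe the affine hull of $K_m$. ∎

### 3.2 An Obstruction

**Example 3.1.** A source outputs an unknown constant bias $\theta\in[-1,1]$. A sensor with input $|d|\le1$ guarantees $|y-d-\theta|\le1$. Only $w=(d,y)$ is exported. On $X$, the oscillation of $y-d$ over all time is at most $2$. However, each $X_m$ contains a signal with $d=0$ in which $y$ drifts slowly from $-2$ to $2$. Perturbing $w$ by $\varepsilon$ changes the oscillation by at most $4\varepsilon$. By Lemma 3.1, there is no $\varepsilon$-summary with $\varepsilon<1/2$.

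**Problem 3.1.** Which external behaviours are summarisable?

**Problem 3.2.** What depth and size does an $\varepsilon$-summary need?

**Remark 3.1.** We fix $\mathcal D$ because $\mathcal D_\otimes$ need not be convex. Suppose one component assumes $|d|\le1$ and guarantees $|v|\le1-|d|$, and the next assumes $|v|\le1/2$. Their composition assumes $1/2\le|d(k)|\le1$ for all $k$.

## 4 Networks Without Conserved Modes

The obstruction in Example 3.1 is a quantity that never changes. This section detects such quantities, including oscillating ones, and builds summaries in their absence.

### 4.1 The Rank Condition

By Lemma 2.1, $Z$ contains constant signals. Call a row of its description *tight* if every constant signal in $Z$ meets it with equality. By averaging, some constant signal in $Z$ meets all other rows strictly. Moving that signal to the origin and rescaling rows gives the *normal form*
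$$
Z=\{z:R(\sigma)z\le0,\ L(\sigma)z\le\mathbf 1\},\tag{2}
$$
where $R$ collects the tight rows. This translation affects none of our claims. Note that non-constant signals may meet tight rows strictly.

**Definition 4.1.** The set $Z$ satisfies the *rank condition* if $\operatorname{rank}R(\lambda)$ is the same for all complex $\lambda$ with $|\lambda|=1$.

Equivalently, no $\Delta_i$ in (1) vanishes on the unit circle. The condition holds trivially if no row is tight. It is decidable for rational data, since one LP per row identifies $R$.

Partition $M=[M_1\ M_2]$ according to (1), and let $W_1,W_2$ be the corresponding row blocks of $M^{-1}$. Let $U_1$ be the upper row block of $U$. Then
$$
M_1W_1+M_2W_2=I,\qquad RM_2=0,\qquad \Delta W_1=U_1R.\tag{3}
$$

The next lemma supplies a linear storage function. The argument is the one behind convergence to the von Neumann facet in turnpike theory [McKenzie (1976)].

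**Lemma 4.1.** *There are a positive vector $p$ and a polynomial row $v$ with $vM_2=0$ such that, for every $z\in Z$, the signals $s=-R(\sigma)z\ge0$ and $V=v(\sigma)z$ satisfy*
$$
p^\top s(k)=V(k)-V(k+1).
$$
*In particular, $s$ is summable.*

*Proof.* If $R(1)x\le0$, a small positive multiple of $x$ is a constant signal in $Z$, so $R(1)x=0$. Stiemke's lemma gives a positive $p$ with $p^\top R(1)=0$. Hence $p^\top R(\xi)=(\xi-1)v(\xi)$ for a polynomial row $v$. This proves the identity, and $RM_2=0$ gives $vM_2=0$. Summability follows because $V$ is bounded. ∎

**Lemma 4.2.** *Under the rank condition, there are $c_0>0$ and $\theta\in(0,1)$ such that $|(W_1(\sigma)z)(k)|\le c_0\theta^k$ for all $z\in Z$ and $k\in\mathbb N$.*

The proof is given in Appendix A.

### 4.2 Constructing Summaries

Each window of a signal in $X_m$ is explained by its own internal trajectory. We merge these trajectories by averaging over window positions, in the spirit of the shifting technique of Baker (1994). A plain average may violate the tight rows, so we average only the coordinates that those rows do not see.

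**Lemma 4.3.** *Under the rank condition, there is $c_1>0$ with the following property. For all $m\ge1$ and $z_0,z_1,\dots\in Z$, there is $z\in Z$ such that each $z(k)$ is within $c_1/m$ of*
$$
\operatorname{conv}\{z_t(k-t):\max(0,k-m)\le t\le k\}.\tag{4}
$$

*Proof.* Put $\zeta_t(k)=z_t(k-t)$ for $k\ge t\ge0$, and $\zeta_t=z_0$ for $t<0$. For a family $g=(g_t)_{t\in\mathbb Z}$ with $g_t$ defined at the times $k\ge\max(t,0)$, let
$$
\langle g\rangle(k)=\frac1{m+1}\sum_{t=k-m}^kg_t(k).
$$
Then $\langle\zeta\rangle(k)$ belongs to (4). Both $\langle g\rangle(k+r)$ and $\langle\sigma^rg\rangle(k)$ average the values $g_t(k+r)$, over index sets whose symmetric difference has at most $2r$ elements. Hence every polynomial matrix $P$ satisfies
$$
\|P(\sigma)\langle g\rangle-\langle P(\sigma)g\rangle\|\le\frac{2\,\|P\|\deg P}{m+1}\,\sup_t\|g_t\|.\tag{5}
$$
All implied constants below depend only on the description of $Z$.

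Let $a_t=W_1(\sigma)\zeta_t$ and $f_t=W_2(\sigma)\zeta_t$. These families are uniformly bounded. We have $a_t=a_0$ for $t\le0$, and Lemma 4.2 gives $|a_t(k)-a_0(k)|\le2c_0\theta^{k-t}$ for $1\le t\le k$. Summing the geometric series yields $\|\langle a\rangle-a_0\|=O(1/m)$. Define
$$
\hat z=M_1(\sigma)a_0+M_2(\sigma)\langle f\rangle .
$$
By (3), $\zeta_t=M_1(\sigma)a_t+M_2(\sigma)f_t$. Thus (5) gives $\|\hat z-\langle\zeta\rangle\|=O(1/m)$.

The tight rows hold exactly, since
$$
R(\sigma)\hat z=R(\sigma)M_1(\sigma)a_0=R(\sigma)z_0\le0.
$$
For the other rows, $\langle L(\sigma)\zeta\rangle\le\mathbf 1$ and (5) give $L(\sigma)\hat z\le(1+c'/m)\mathbf 1$ for a constant $c'\ge0$. Therefore $z=\hat z/(1+c'/m)$ lies in $Z$. Finally, $\|z-\hat z\|=(c'/m)\|z\|=O(1/m)$. ∎

**Theorem 4.1.** *Suppose $Z$ satisfies the rank condition, and let $X=CZ$. There is $c>0$ such that, for every $m\ge1$, the set $X$ has a $(c/m)$-summary of depth at most $m$. In particular, $X_m\subseteq X+(c/m)\mathcal B$.*

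*Proof.* As $K_m$ is compact and convex, there is a polytope $K\supseteq K_m$ all of whose points are within $1/m$ of $K_m$. Let $\Omega$ consist of the signals whose windows all lie in $K$. This is an LTI set of depth at most $m$ containing $X_m$.

Given $w\in\Omega$, choose $z_t\in Z$ with $|w(t+j)-Cz_t(j)|\le1/m$ for $0\le j\le m$. Then $|w(k)-Cx|\le1/m$ for every $x$ in (4). Lemma 4.3 provides $z\in Z$ with $\|w-Cz\|\le(1+c_1\|C\|)/m$. ∎

**Remark 4.1.** If no row is tight, we may take $\hat z=\langle\zeta\rangle$. With $\beta=\sup_{z\in Z}\|z\|$ in the coordinates (2), the proof gives
$$
X_m\subseteq X+\frac{2\beta^2\,\|C\|\,\|L\|\deg L}{m+1}\,\mathcal B .
$$
The number of components and the interconnection graph do not enter this bound directly.

### 4.3 Necessity of the Rank Condition

When the rank condition fails, the network has a conserved mode in the following sense.

**Lemma 4.4.** *Suppose (2) violates the rank condition. Then there are $\lambda$ with $|\lambda|=1$, a complex polynomial row $q$, and $h\in Z$ such that:*

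*i) $(q(\sigma)h)(k)=\kappa\lambda^k$ for some $\kappa\ne0$.*

*ii) For every $z\in Z$, the signal $(\sigma-\lambda)q(\sigma)z$ tends to zero. It vanishes identically if $R(\sigma)z=0$.*

*Proof.* For some $i$ we can write $\Delta_i(\xi)=(\xi-\lambda)^rg(\xi)$ with $|\lambda|=1$, $r\ge1$ and $g(\lambda)\ne0$. Let $\mathrm e_i$ be the $i$-th unit vector and $o(k)=\operatorname{Re}\lambda^k$. Put $q=g\,\mathrm e_i^\top W_1$ and $h=\tau M_1(\sigma)\mathrm e_io$.

Since $\Delta_i$ is real, $\Delta_i(\sigma)o=0$, so (1) gives $R(\sigma)h=0$. Thus $h\in Z$ for small $\tau>0$. Moreover $q(\sigma)h=\tau g(\sigma)o$. For real $\lambda$, this proves i) with $\kappa=\tau g(\lambda)$. Otherwise $g(\bar\lambda)=0$, and i) holds with $\kappa=\tau g(\lambda)/2$.

For ii), the signal $x(k)=\lambda^{-k}(q(\sigma)z)(k)$ is bounded. By (3),
$$
|((\sigma-1)^rx)(k)|=|(\mathrm e_i^\top U_1(\sigma)R(\sigma)z)(k)|.
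$$
If $R(\sigma)z=0$, then $x$ is a bounded polynomial in $k$, hence constant. In general, the right-hand side tends to zero by Lemma 4.1. Every limit point of $(\sigma^kx)$ is then constant, so $x(k+1)-x(k)\to0$. ∎

The set $CZ+\eta\mathcal B$ describes readings of $Cz$ taken by sensors of accuracy $\eta$. It is the external behaviour of the network $(Z\times\eta\mathcal B,[C\ I])$.

**Theorem 4.2.** *The following are equivalent.*

*i) The set $Z$ satisfies the rank condition.*

*ii) The set $CZ+\eta\mathcal B$ is summarisable for all $C$ and all $\eta\ge0$.*

*iii) The set $Z+\eta\mathcal B$ is summarisable for all $\eta>0$.*

*Proof.* For $\eta>0$, the noise bounds add no tight rows. Hence i) implies ii) by Theorem 4.1, and clearly ii) implies iii).

Suppose i) fails, and take $q,h,\kappa$ from Lemma 4.4. Put $\gamma=|\kappa|/(2\|q\|)$ and $\eta=\gamma/3$. Given $m\ge1$, choose a periodic $\varphi:\mathbb N\to[0,1]$ whose increments are at most $\eta/(m\|h\|)$ in magnitude. Require also that in each period it stays at $0$, and at $1$, for more than $\deg q$ consecutive times. Let $w=\varphi h$.

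The window $w(k:k+m)$ is within $\eta$ of the initial window of $\varphi(k)\sigma^kh\in Z$. Hence $w\in(Z+\eta\mathcal B)_m$.

The signal $|q(\sigma)w|$ takes both values $0$ and $|\kappa|$ in every period. For $z\in Z$, the oscillation of $|q(\sigma)z|$ over one period tends to zero by Lemma 4.4. Therefore $2\|q\|\|w-z\|\ge|\kappa|$, that is, $\|w-z\|\ge\gamma$. So $w$ is at distance at least $2\gamma/3$ from $Z+\eta\mathcal B$. As $m$ was arbitrary, Lemma 3.1 shows that this set has no $(\gamma/3)$-summary. ∎

## 5 General Networks

A conserved mode need not affect a particular output. If a hidden constant $\theta\in[0,1]$ enters only through $|y|\le\theta$, then $X=\mathcal B$, because the single value $\theta=1$ explains every output. We show that controllability of $X$ always permits such a choice.

### 5.1 Controllability

**Definition 5.1.** The set $X$ is *approximately controllable* if the following holds for all $w,w'\in X$, $\ell\in\mathbb N$ and $\delta>0$. For every sufficiently large $T$, there is $u\in X$ with
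$$
|u(0:\ell)-w(0:\ell)|<\delta,\qquad|u(T:T+\ell)-w'(0:\ell)|<\delta .
$$

This is an approximate form of the controllability of Willems (1991). In topological dynamics it is called mixing. The next theorem is an analogue of the fact that a mixing sofic shift is the image of a mixing shift of finite type [Lind and Marcus (1995)].

**Theorem 5.1.** *If $X=CZ$ is approximately controllable, then $X=CZ'$ for an LTI set $Z'\subseteq Z$ that satisfies the rank condition.*

The proof uses a trajectory that visits every pattern at every phase.

**Lemma 5.1.** *Let $X$ be approximately controllable and $|\lambda|=1$. There is $u\in X$ such that, for all $w\in X$ and $j\in\mathbb N$, some sequence $T_i\to\infty$ satisfies $\sigma^{T_i}u\to w$ and $\lambda^{T_i}\to\lambda^j$.*

*Proof.* Let $w$ range over a countable dense subset of $X$. For $j\ge0$ and $\ell\ge1$, let $O(w,j,\ell)$ consist of the $u\in X$ for which some $T\ge\ell$ satisfies
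$$
|\lambda^T-\lambda^j|<1/\ell,\qquad|u(T:T+\ell)-w(0:\ell)|<1/\ell .
$$
This set is open in $X$. The first inequality holds for arbitrarily large $T$, so the set is dense by controllability. By Baire's theorem, some $u$ lies in all these sets. For an arbitrary $w\in X$, take $w_\ell\to w$ from the dense subset and use the times supplied by $O(w_\ell,j,\ell)$. ∎

*Proof of Theorem 5.1.* Consider equations $E(\sigma)z=b$, with $E$ a real polynomial matrix and $b$ constant. Call such an equation *harmless* if every $w\in X$ has a preimage in $Z$ that satisfies it. The equation $0=0$ is harmless. Submodules of $\mathbb R[\xi]^{1\times n}$ satisfy the ascending chain condition. We may thus choose a harmless equation for which the module generated by the rows of $E$ is maximal.

Let $Z'$ be the set of its solutions in $Z$, so that $CZ'=X$. Put $Z'$ in normal form, with tight rows $R$. The translation changes only the right-hand sides of equations. Now $0\in Z'$, so $E(\sigma)z=0$ on $Z'$. Maximality has the following consequence.

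$(\ast)$ *If every $w\in X$ has a preimage in $Z'$ satisfying a fixed equation $E'(\sigma)z=b'$, then $E'(\sigma)z=0$ on all of $Z'$.*

Indeed, the two equations together are harmless, so the rows of $E'$ are polynomial combinations of the rows of $E$.

We first show that $R(\sigma)z=0$ on $Z'$. Take $u$ from Lemma 5.1 with $\lambda=1$, and a preimage $z\in Z'$ of $u$. Given $w\in X$, choose $T_i\to\infty$ with $\sigma^{T_i}u\to w$. Any limit point $z^*$ of $(\sigma^{T_i}z)$ lies in $Z'$ and satisfies $Cz^*=w$. By Lemma 4.1, it also satisfies $R(\sigma)z^*=0$. The claim follows from $(\ast)$.

Now suppose $Z'$ violates the rank condition, and take $\lambda,q,h$ from Lemma 4.4. By the previous paragraph, every $z\in Z'$ satisfies
$$
(q(\sigma)z)(k)=\lambda^k\,(q(\sigma)z)(0).
$$
Take $u$ from Lemma 5.1 for this $\lambda$. Let $z\in Z'$ be a preimage of $u$, and put $\chi=(q(\sigma)z)(0)$. For each $w\in X$ and $j\in\mathbb N$, passing to a limit of shifts of $z$ gives $z_j\in Z'$ with
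$$
Cz_j=w,\qquad(q(\sigma)z_j)(k)=\lambda^{j+k}\chi .
$$
If $\lambda=1$, then $z_0$ satisfies $q(\sigma)z_0=\chi$, and $\chi$ does not depend on $w$. If $\lambda\ne1$, any limit point of $J^{-1}\sum_{j<J}z_j$ as $J\to\infty$ is a preimage of $w$ in $Z'$ annihilated by $q(\sigma)$.

In both cases, $(\ast)$ applies to the real and imaginary parts of $q$. Hence $q(\sigma)$ vanishes on $Z'$, contradicting $q(\sigma)h\ne0$. ∎

### 5.2 The Elimination Theorem

**Definition 5.2.** The set $X$ is *stationary* if $\sigma X=X$. It *has slack* if it contains $w+\eta\mathcal B$ for some signal $w$ and some $\eta>0$.

Stationarity says that every external trajectory has an admissible past. Slack holds, for instance, if all exported signals carry bounded additive noise. Example 3.1 has both properties.

**Theorem 5.2.** *Let $(Z,C)$ be a network satisfying Assumption 2.1, and consider the following statements.*

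*i) The set $X$ is approximately controllable.*

*ii) We have $X=CZ'$ for an LTI set $Z'\subseteq Z$ satisfying the rank condition.*

*iii) There is $c>0$ such that $X$ has a $(c/m)$-summary of depth at most $m$ for every $m\ge1$.*

*iv) The set $X$ is summarisable.*

*Then i) $\Rightarrow$ ii) $\Rightarrow$ iii) $\Rightarrow$ iv). If $X$ is stationary and has slack, all four are equivalent. If iii) holds and the network is extendable, then for large $m$ the summary can be taken to be $X_m$, of size $2^{O(m)}$.*

*Proof.* The first two implications are Theorems 5.1 and 4.1, and the third is trivial. The last sentence follows from Lemma 3.1. It remains to deduce i) from iv) when $X$ is stationary and has slack.

By Lemma 2.1, we may translate so that $\eta\mathcal B\subseteq X$ with $\eta>0$. Let $\beta=\sup_{x\in X}\|x\|$, and fix $w,w',\ell,\delta$ as in Definition 5.1. By iv) and Lemma 3.1, there is $m\ge1$ with $X_m\subseteq X+(\delta/2)\mathcal B$. Choose $\tau\in(0,1)$ with $\tau\beta<\delta/2$, and a positive integer $r$ with $\beta m/r\le\tau\eta$. By stationarity, $w'=\sigma^{r+m}\tilde w$ for some $\tilde w\in X$.

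We fade $w$ out and then fade $\tilde w$ in. Write $[t]=\min(1,\max(0,t))$. For any $T\ge\ell+2r+m$, define
$$
x(k)=(1-\tau)\left(\Big[\frac{\ell+r-k}{r}\Big]w(k)+\Big[\frac{k-T+r}{r}\Big]\tilde w(k-T+r+m)\right),
$$
where a term with zero coefficient is omitted.

The first coefficient is non-zero only for $k<\ell+r$, and the second only for $k>T-r$. A window of $m+1$ times therefore meets at most one of these ranges. If it meets the second, the argument of $\tilde w$ is non-negative throughout the window. Each coefficient varies by at most $m/r$ on a window. Hence every window of $x$ has the form
$$
(1-\tau)\alpha x'+e,\qquad\alpha\in[0,1],\quad x'\in K_m,\quad|e|\le\tau\eta .
$$
Both $\alpha x'$ and $e/\tau$ lie in $K_m$, so the window does too. Thus $x\in X_m$, and some $u\in X$ satisfies $\|u-x\|\le\delta/2$. Since $x(0:\ell)=(1-\tau)w(0:\ell)$ and $\sigma^Tx=(1-\tau)w'$, this $u$ meets Definition 5.1. ∎

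**Remark 5.1.** The implication iv) $\Rightarrow$ i) needs both hypotheses. The constant signals with values in $[0,1]$ form a stationary LTI set without slack. The LTI set $\{w:|w|\le2,\ |\sigma w|\le1\}$ has slack but is not stationary. Each is its own exact summary, and neither is approximately controllable.

## 6 Limits of Elimination

### 6.1 Depth and Size

Consider an actuator with output $y$, powered by a battery with hidden charge $x$:
$$
0\le x(k)\le1,\qquad|y(k)|\le1+x(k),\qquad x(k+1)\le x(k)+1-|y(k)|.\tag{6}
$$
These are six linear inequalities. The network is extendable, by appending $x=y=0$. No row is tight, as the constant signal $(x,y)=(1/2,0)$ shows. So Theorem 4.1 and Lemma 3.1 give $\varepsilon$-summaries of depth $O(1/\varepsilon)$ and size $2^{O(1/\varepsilon)}$.

**Theorem 6.1.** *Let $0<\varepsilon\le1/2$. Every $\varepsilon$-summary of the output $y$ of (6) has depth at least $1/\varepsilon-1$. Whatever its depth, it has size at least $e^{1/(24\varepsilon)}/\lceil1/\varepsilon\rceil$.*

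*Proof.* The external behaviour is a token-bucket constraint,
$$
X=\Big\{y:\sum_{k\in I}(|y(k)|-1)\le1\text{ for every finite interval }I\Big\}.
$$
Necessity follows by telescoping. For sufficiency, let $1-x(k)$ be the largest such sum over the intervals ending at $k-1$, including the empty one. This $x$ satisfies (6).

Averaging over long intervals shows that a signal of constant magnitude $1+t$ has distance at least $t$ from $X$. The constant signal $1+1/(m+1)$ belongs to $X_m$. By Lemma 3.1, a summary of depth $m$ therefore has $\varepsilon\ge1/(m+1)$.

Now let $\Omega$ be an $\varepsilon$-summary of size $J$, and put $T=\lceil1/\varepsilon\rceil\ge2$. Identify $T$-periodic signals with vectors in $\mathbb R^T$. On these signals, $\Omega$ is given by $JT$ inequalities $g^\top y\le b$, one for each row and each time modulo $T$. For every $s\in\{-1,1\}^T$, the signal $(1+2\varepsilon)s$ has distance at least $2\varepsilon$ from $X$, so it violates one of them.

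Fix one inequality, and put $S=\sum_i|g_i|$ and $G=\max_i|g_i|$. Consider a periodic signal with the signs of $g$. Give it magnitude $2$ at a largest entry of $|g|$, magnitude $0$ at a different, smallest entry, and magnitude $1$ elsewhere. The magnitudes $2$ and $0$ alternate, so this signal lies in $X$. Hence
$$
b\ge S+G-S/T\ge S.
$$
Suppose some $(1+2\varepsilon)s$ violates the inequality. Then $(1+2\varepsilon)S>b$, so $S>0$ and
$$
G<(2\varepsilon+1/T)S\le3\varepsilon S,\qquad\sum_ig_i^2\le3\varepsilon S^2 .
$$
Every violating $s$ satisfies $g^\top s>S/(1+2\varepsilon)\ge S/2$.

For uniformly random signs and $t>0$, the inequality of Hoeffding (1963) states that $\Pr(g^\top s\ge t)\le\exp(-t^2/(2\sum_ig_i^2))$. Thus each of the $JT$ inequalities excludes at most a fraction $e^{-1/(24\varepsilon)}$ of the sign vectors. All sign vectors are excluded, so $JT\ge e^{1/(24\varepsilon)}$. ∎

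### 6.2 Undecidability

The test of Theorem 4.2 concerns all outputs at once. No test exists for a single prescribed output.

**Theorem 6.2.** *For bounded, extendable cascades of two components with rational contracts of depth at most one, the following problems are undecidable.*

*i) Does $X$ have an exact summary? This remains undecidable when no row is tight.*

*ii) Is $X$ summarisable? This remains undecidable when $X$ is stationary and has slack.*

*iii) Does $X$ contain a given LTI set of depth zero? This remains undecidable when no row is tight.*

*Proof.* We reduce from the emptiness problem for probabilistic automata, which is undecidable [Paz (1971); Blondel and Canterini (2003)]. After subtracting the threshold from the acceptance vector, it takes the following form. We are given rational row-stochastic matrices $P_1,\dots,P_g$, a rational probability vector $\pi$, and a rational vector $\alpha$ with $|\alpha|\le1$. We must decide whether some word $a_1\cdots a_\ell$ is *accepted*, meaning that $\pi^\top P_{a_\ell}\cdots P_{a_1}\alpha>0$.

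Fix $\vartheta\in\{1/2,1\}$. The external input $d=(d_0,\dots,d_g)$ is assumed to satisfy $d\ge0$ and $\sum_ad_a\le1$. The first component outputs a vector $x$ and a scalar $e$, with guarantees
$$
\begin{gathered}
|x(k)|\le1,\qquad0\le e(k)\le1,\qquad\pi^\top x(k)\le e(k),\qquad e(k+1)\ge\vartheta e(k),\\
x(k+1)\ge\alpha-4(1-d_0(k))\mathbf 1,\\
x(k+1)\ge P_ax(k)-4(1-d_a(k))\mathbf 1\quad(1\le a\le g).
\end{gathered}
$$
The second component guarantees $e\le y\le1$. We export $w=(d,y)$.

The network is extendable, by appending $d=0$, $x=\mathbf 1$ and $e=y=1$. The set $X$ is stationary, since we may prepend the value zero to all signals. Consider the constant signal $d_a=1/(g+2)$, $x=0$, $e=1/2$, $y=3/4$. It remains feasible under small perturbations of $d$ and $y$, so $X$ has slack. For $\vartheta=1/2$, it meets every row strictly.

Let $X^0\supseteq X$ be the depth-zero set given by the assumption on $d$ together with $0\le y\le1$.

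Suppose no word is accepted, and take $(d,y)\in X^0$. At each time, at most one entry of $d$ exceeds $1/2$. Set $x(0)=-\mathbf 1$. Let $x(k+1)=\alpha$ if $d_0(k)>1/2$, let $x(k+1)=P_ax(k)$ if $d_a(k)>1/2$ with $a\ge1$, and let $x(k+1)=-\mathbf 1$ otherwise. The lower bounds belonging to the other entries of $d$ are at most $-\mathbf 1$, so they hold as well. Each $x(k)$ is either $-\mathbf 1$ or a product of the matrices applied to $\alpha$. Hence $\pi^\top x\le0$, and we can take $e=0$. Thus $X=X^0$.

Suppose instead that $\gamma=\pi^\top P_{a_\ell}\cdots P_{a_1}\alpha>0$, and fix $m$. Let $d(0),\dots,d(\ell)$ be the unit vectors with indices $0,a_1,\dots,a_\ell$, and let $d=0$ afterwards. Let $y=1$ up to time $\ell+m$, and $y=0$ afterwards. Every window of $m+1$ times has either $y\equiv1$ or $d\equiv0$. The first kind is explained by $(x,e)=(\mathbf 1,1)$ and the second by $(x,e)=(0,0)$. So $(d,y)\in X_m$.

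If some $(d',y')\in X$ is within $\varepsilon$ of $(d,y)$, its internal signals satisfy, by induction,
$$
x(\ell+1)\ge P_{a_\ell}\cdots P_{a_1}\alpha-4\varepsilon(\ell+1)\mathbf 1 .
$$
Consequently,
$$
\varepsilon\ge y'(\ell+m+1)\ge\vartheta^me(\ell+1)\ge\vartheta^m\big(\gamma-4\varepsilon(\ell+1)\big).
$$
For $\vartheta=1/2$, this excludes $\varepsilon=0$ for every $m$. So $X$ has no exact summary, and in particular $X\ne X^0$. This proves i) and iii). For $\vartheta=1$, it gives $\varepsilon\ge\gamma/(4\ell+5)$ for every $m$, which proves ii). ∎

Part iii) marks a boundary for the method of Sharf et al. (2022). Their LPs decide whether an extendable composition refines an LTI contract. Refinement in the opposite direction is undecidable, and so is the comparison of two compositions.

## 7 Platooning Example

We adapt the platoon of Sharf et al. (2022) by using gaps as variables, bounding the gaps above, and taking a common speed limit. There are $N\ge2$ vehicles with speeds $0\le v_r\le v_{\max}$. For $2\le r\le N$, the gaps obey
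$$
g_r(k+1)=g_r(k)+\Delta t\,\big(v_{r-1}(k)-v_r(k)\big),\qquad Hv_r(k)\le g_r(k)\le g_{\max},
$$
where $H>0$ is the headway and $g_{\max}>Hv_{\max}$. The platoon exports only $(v_1,v_N)$.

The constant signal $v_r=v_{\max}/2$, $g_r=(Hv_{\max}+g_{\max})/2$ meets all bounds strictly. Hence only the kinematic equations are tight. Their velocity columns have rank $N-1$ for every $\lambda$, so the rank condition holds. By Theorem 4.1, depth $O(1/\varepsilon)$ suffices.

For a lower bound, put
$$
\eta=\min\Big\{\frac{v_{\max}}{N-1},\ \frac{g_{\max}-Hv_{\max}}{(m+1)\Delta t}\Big\}.
$$
Start with all gaps equal to $Hv_{\max}$, drive at speeds $v_r=v_{\max}-(r-1)\eta$ up to time $m$, and then stop all vehicles. This trajectory is feasible, so $X_m$ contains a constant signal with $v_1-v_N=(N-1)\eta$. On $X$, the partial sums of $v_1-v_N$ are bounded. An $\varepsilon$-summary of depth $m$ must therefore have $2\varepsilon\ge(N-1)\eta$. For $0<\varepsilon<v_{\max}/2$, this means
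$$
m+1\ge\frac{(N-1)(g_{\max}-Hv_{\max})}{2\varepsilon\,\Delta t}.
$$

So the platoon has no exact summary, and its optimal depth is $\Theta(1/\varepsilon)$. For example, take $N=10$, $\Delta t=1$ s, $H=2$ s, $v_{\max}=25$ m/s and $g_{\max}=100$ m. An accuracy of $0.5$ m/s then needs depth at least $449$, although every component contract has depth one.

## 8 Conclusion

For bounded networks with approximately controllable external behaviour, internal signals can be eliminated up to error $\varepsilon$ at depth $O(1/\varepsilon)$. For stationary behaviours with slack, this is the only alternative to an error that no depth can remove. In the extendable case, the optimal worst-case size is $2^{\Theta(1/\varepsilon)}$. The battery example also shows what can be gained by exposing an internal signal: exporting the charge replaces exponentially many approximate inequalities by six exact ones.

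We have not treated unbounded signals, nor classified the rates that can occur without slack or stationarity. The proof of Theorem 5.1 is also non-constructive, so it gives no procedure for finding the constant in Theorem 5.2 when the original network fails the rank test.

## Appendix A. Proof of Lemma 4.2

For a signal $g$, write $T_k(g)=\sum_{j\ge k}|g(j)|$. Let $g$ be a bounded complex scalar signal, let $|\lambda|\ne1$, and suppose $g'=(\sigma-\lambda)g$ is summable. We have $\big||g(j+1)|-|\lambda||g(j)|\big|\le|g'(j)|$. Summing over $k\le j\le\ell$ gives
$$
\big|1-|\lambda|\big|\sum_{j=k}^\ell|g(j)|\le|g(k)|+|g(\ell+1)|+T_k(g').
$$
Since $g$ is bounded, it is summable. Letting $\ell\to\infty$ then yields
$$
\big|1-|\lambda|\big|\,T_k(g)\le|g(k)|+T_k(g').\tag{A.1}
$$

Now take $z\in Z$, put $a=W_1(\sigma)z$, and let $s,V,v$ be as in Lemma 4.1. Choose a positive integer $\nu$ exceeding the degrees of $\Delta$ and $vM_1$, and put $S_k=\sum_{j=k}^{k+\nu-1}|a(j)|$. The constants below are independent of $z$ and $k$.

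By (3), $\Delta(\sigma)a=-U_1(\sigma)s$. The tail of the right-hand side from time $k$ is at most a constant times $T_k(s)$. No $\Delta_i$ has a root on the unit circle, so we can remove its linear factors one at a time using (A.1). Each intermediate signal is a polynomial of degree less than $\nu$ applied to $a_i$. It is therefore bounded, and its magnitude at time $k$ is at most a constant times $S_k$. We conclude that $a$ is summable and
$$
T_k(a)\le c_2\big(S_k+T_k(s)\big).
$$

Since $vM_2=0$, we have $V=(vM_1)(\sigma)a$, which tends to zero. Summing the identity of Lemma 4.1 gives $\sum_{j\ge k}p^\top s(j)=V(k)$. As $p$ is positive and $s\ge0$, it follows that $T_k(s)\le c_3S_k$. Hence, for some $c_4>1$,
$$
T_k(a)\le c_4S_k=c_4\big(T_k(a)-T_{k+\nu}(a)\big).
$$
Thus $T_{k+\nu}(a)\le(1-1/c_4)\,T_k(a)$. Moreover, $T_0(a)\le c_4\nu\|a\|$ is bounded uniformly over $Z$. Since $|a(k)|\le T_k(a)$, the lemma follows with $\theta=(1-1/c_4)^{1/\nu}$. ∎
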